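# Data-Driven Moving Horizon Estimation for a Fleet of Systems: How Many Prototypes Must Be Instrumented?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven moving horizon estimation (MHE) needs offline state measurements. These are often taken on a prototype, while the estimator runs on other, slightly different units. We ask how many prototypes must be instrumented and show that the answer is governed by the number $p$ of online sensors.

If a fleet of controllable linear systems has a common stable linear observer, then persistently exciting records of at most $p+1$ suitably chosen prototypes span the trajectories of every unit. This holds for all system orders and any number of uncertain parameters. With a long horizon and a discount factor close to one, MHE on the pooled noisy records is practically robustly exponentially stable along the bounded trajectories of every unit.

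Without a common observer, we consider randomly drawn units with stationary signals, a common input spectrum, and state spectra below an envelope of power $\delta^2$. Given exact second moments of $k$ prototypes and of the input/output signals of a new unit, we attain the expected squared error of the best fleet-wide linear filter of the same horizon up to $2(p+1)\delta^2/(k+1)$. In the worst case, the count $p+1$ is necessary, and the last bound is optimal up to a factor that tends to two as $k\to\infty$.

## I. INTRODUCTION

Moving horizon estimation reconstructs the state of a system by fitting a trajectory to a window of recent measurements. Wolff, Lopez, and Müller [1] replaced the model in this fit by Hankel matrices of recorded data, using Willems' fundamental lemma [2], [3]. They proved practical robust exponential stability (pRES) for noisy records. Their scheme needs offline state measurements, and they motivate this by vehicles that carry expensive sensors during development but not in series production.

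In that application, the recorded plant and the estimated plant are different physical units. The guarantee in [1] requires them to have the same dynamics. So do the later sample complexity bounds [4], which concern the amount of data from one plant. A longer record of one prototype says nothing about how units vary. The natural question is therefore: *how many prototypes are needed?*

Several lines of work are related. Simultaneous observers [5], [6] serve finitely many plants with known models. Robust Wiener filters [7] minimize the error averaged over a known description of the model errors. Data-driven unknown-input observers [8], [9] are designed from records of one plant whose disturbance channels are excited. Data from similar plants have been used for identification [10] and stabilization [11]. On the statistical side, the closest result is the distribution-free regression bound of Forster and Warmuth [12], see also [13]. For $m$ inputs and horizon $L$, treating a window from each of $k$ prototypes as one sample gives an excess error of order $(m+p)(L+1)/k$. We are not aware of an earlier bound on the number of prototypes that is independent of the horizon, the order, and the parametrization.

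This paper makes three contributions.

1. For controllable linear units with a common observer, at most $p+1$ prototypes represent the whole fleet (Theorem 1). Neither the observer nor the way in which units vary has to be known. A suitably tuned MHE scheme on their records is pRES along the bounded trajectories of all units (Theorem 2).
2. For random units with stationary signals, a common input spectrum, and bounded state spectra, we replace $(m+p)(L+1)$ by $p+1$ in the excess error, up to a term for inaccurate records (Theorem 3). Neither linearity nor a common observer is needed.
3. We prove corresponding worst-case lower bounds, which also apply to nonlinear estimators (Theorem 4).

Section II introduces the setting. Sections III and IV treat fleets with and without a common observer, and Section V gives the lower bounds. An example and a conclusion follow. The theorems are proved in the Appendix.

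## II. PRELIMINARIES & SETUP

We write $|\cdot|$ for the Euclidean or spectral norm, $|\cdot|_F$ for the Frobenius norm, and $\dagger$ for the pseudoinverse. A stacked window is $w_{[a,b]}=\mathrm{col}(w(a),\dots,w(b))$. The columns of the Hankel matrix $H_{L+1}(w)$ are the consecutive windows of length $L+1$ of a record $w$. An input record is persistently exciting of order $j$ if $H_j(u)$ has full row rank. In probabilistic statements, all maps are assumed measurable.

A *fleet* is a possibly infinite set $\Theta$ of *units*
$$
\xi(t+1)=A_\theta\xi(t)+B_\theta u(t),\qquad y(t)=C_\theta\xi(t)+D_\theta u(t),\qquad x(t)=E_\theta\xi(t), \tag{1}
$$
with $u\in\mathbb R^m$, $y\in\mathbb R^p$, $x\in\mathbb R^n$, and $\xi\in\mathbb R^{n_\theta}$. The vector $x$ contains the physical variables to be estimated. In [1], there is one unit and $x=\xi$. We also allow internal states that are never measured.

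Let $G_\theta(z)$ and $X_\theta(z)$ be the transfer matrices from $u$ to $y$ and to $x$, and set
$$
W_\theta=\mathrm{col}(I_m,G_\theta),\qquad M_\theta=\mathrm{col}(W_\theta,X_\theta).
$$
With $w=\mathrm{col}(u,y,x)$, let $\mathcal B_\theta(L)$ be the space of all windows $w_{[0,L]}$ of unit $\theta$. For $S\subset\Theta$, put $\mathcal B_S(L)=\sum_{\theta\in S}\mathcal B_\theta(L)$. The superscript "io" means that $x$ is deleted. Sums of behaviors are studied in [14].

**Assumption 1.** Every pair $(A_\theta,B_\theta)$ is controllable.

**Lemma 1** ([2], [3]). *Under Assumption 1, let $w^d$ be a noise-free record of unit $\theta$ whose input is persistently exciting of order $L+1+n_\theta$. Then $\operatorname{im}H_{L+1}(w^d)=\mathcal B_\theta(L)$.*

In the offline phase, a set $S$ of $k\ge1$ *prototypes* is instrumented. Each provides $N$ samples of
$$
u^d,\qquad \tilde y^d=y^d+\varepsilon_y^d,\qquad \tilde x^d=x^d+\varepsilon_x^d.
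$$
The matrix $\mathcal H_{L+1}(\cdot)$ consists of the $k$ Hankel matrices placed side by side. We fix an integer $\nu\ge\max\{1,\sum_{\theta\in S}n_\theta\}$. In the online phase, an unknown unit supplies only $u$ and $\tilde y=y+v$.

**Definition 1.** The set $S$ *covers* a unit $\theta$ if $\mathcal B_\theta(L)\subset\mathcal B_S(L)$ for all $L\ge0$.

**Definition 2.** A *common observer* is a proper real rational matrix $F$, with all poles in the open unit disc, such that $X_\theta=FW_\theta$ for every unit $\theta$.

Thus, a common observer is one stable linear filter that recovers $x$ asymptotically from $(u,y)$ on every unit.

## III. PRACTICAL RES FROM $p+1$ PROTOTYPES

**Assumption 2.** The fleet has a common observer.

**Theorem 1** (Fundamental lemma for a fleet). *Let Assumptions 1 and 2 hold.*

*(a) A sequence of units in which no unit is covered by its predecessors has at most $p+1$ members. In particular, some set of at most $p+1$ units covers the fleet.*

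*(b) $S$ covers $\theta$ if and only if $\mathcal B^{\rm io}_\theta(\nu)\subset\mathcal B^{\rm io}_S(\nu)$.*

*(c) If $\Theta\subset\mathbb R^d$ is open and connected and the matrices in (1) are real analytic in $\theta$, then Lebesgue almost every $(p+1)$-tuple of units covers the fleet.*

*(d) If $k$ prototypes and a further unit are drawn independently from any distribution on $\Theta$, then the further unit is not covered with probability at most $(p+1)/(k+1)$.*

The proof is in Appendix A. The idea is to count dimensions over the rational functions, where the input/output signals occupy a space of dimension $m+p$. Part (d) uses the leave-one-out counting argument known from scenario optimization [15].

By Lemma 1, part (b) is a rank test on noise-free, persistently exciting records. It needs no state measurement of the tested unit. If a unit is instrumented only when it fails this test, then at most $p+1$ units are ever instrumented.

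We now introduce the estimator. Fix a horizon $L\ge\nu$, a closed set $\mathbb X\subset\mathbb R^n$, and initial guesses $\hat x(0),\dots,\hat x(\nu-1)$. At time $t\ge\nu$, put $h=\min\{t,L\}$ and minimize
$$
J=\rho^{h}\sum_{j=0}^{\nu-1}|\bar x(j)-\hat x(t-h+j)|_P^2+\sum_{j=0}^{h}\rho^{h-j}|\sigma^y(j)|_R^2+c_\sigma|\sigma^x|^2+c_\alpha kN\bar\varepsilon^2|\alpha|^2 \tag{2a}
$$
over $\bar x,\sigma^y,\sigma^x,\alpha$, subject to
$$
\begin{bmatrix}\mathcal H_{h+1}(u^d)\\ \mathcal H_{h+1}(\tilde y^d)\\ \mathcal H_{h+1}(\tilde x^d)\end{bmatrix}\alpha=
\begin{bmatrix}u_{[t-h,t]}\\ \tilde y_{[t-h,t]}-\sigma^y\\ \bar x+\sigma^x\end{bmatrix},\qquad \bar x(0),\dots,\bar x(h)\in\mathbb X. \tag{2b}
$$
Here $|a|_P^2=a^\top Pa$, and $\bar\varepsilon$ bounds the offline noise. The estimate is $\hat x(t)=\bar x(h)$ for any minimizer.

This is the scheme of [1] with pooled records, the current measurement included, a rescaled regularizer, and a prior on $\nu$ consecutive states. Remark 1 explains the last change.

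**Assumption 3.** The input record of each prototype $\theta$ is persistently exciting of order $L+1+n_\theta$, and $|\varepsilon_x^d(t)|,|\varepsilon_y^d(t)|\le\bar\varepsilon$.

**Theorem 2** (pRES for all covered units). *Let Assumptions 1 and 2 hold, and fix $S$ and $\nu$. There is $\rho_0\in(0,1)$ such that, for all $\rho\in(\rho_0,1)$, $P,R\succ0$, and $c_\sigma,c_\alpha>0$, there is $L_{\min}$ with the following property. If $L\ge L_{\min}$ and Assumption 3 holds, then there are $c>0$ and $\lambda\in(0,1)$ such that*
$$
|x(t)-\hat x(t)|\le c\Big(\lambda^t\max_{j<\nu}|x(j)-\hat x(j)|+\sum_{\tau=0}^t\lambda^\tau|v(t-\tau)|+\bar w\,\bar\varepsilon\Big) \tag{3}
$$
*for all $t\ge0$, every unit covered by $S$, and each of its trajectories that satisfies $x\in\mathbb X$ and $|w|\le\bar w$ at all times. The constants $c,\lambda$ do not depend on the unit, the trajectory, the noise, or $\bar\varepsilon$. The number $L_{\min}$ does not depend on the records.*

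The proof is in Appendix B. It follows the pattern of [1], [16], in which a cost bound and a detectability estimate give a contraction. The new step is the detectability estimate for $\mathcal B_S$, in which $x$ need not be a state. By Theorem 1, at most $p+1$ prototypes give (3) on the entire fleet.

**Remark 1.** Consider the two scalar units
$$
x^+=u,\quad y=u-\tfrac16x\qquad\text{and}\qquad x^+=x+u,\quad y=-\tfrac13x .
$$
Their vectors $(x,u,x^+,y)$ span $\mathbb R^4$. Hence, a linear unknown-input model with state $x$ that contains both units admits all signals. Nevertheless, both units satisfy
$$
x(t+2)-\tfrac56x(t+1)+\tfrac16x(t)=u(t+1)+\tfrac16u(t)-y(t),
$$
which is a common observer with poles $1/2$ and $1/3$. At these two points, the transfer functions to $y$ agree and those to $x$ differ. The sum of the behaviors therefore contains $u=y=0$, $x(t)=2^{-t}-3^{-t}$. With exact data and no constraint, a prior on $\bar x(0)$ alone would leave the estimate undetermined for every horizon.

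**Remark 2.** Assumption 2 holds as soon as every set of at most $p+2$ units has a common observer. To see this, choose $S$ with at most $p+1$ units whose matrices $W_\theta$ span those of the fleet, as in Appendix A. Let $F$ be an observer for $S$ and $F'$ one for $S\cup\{\theta\}$. Then $F-F'$ vanishes on that span, so $FW_\theta=F'W_\theta=X_\theta$.

## IV. FLEETS WITHOUT A COMMON OBSERVER

Assumption 2 is restrictive when many parts of the plant vary. We now drop it and aim for the best average accuracy of a linear filter. The units are drawn from an unknown distribution $\mu$ and need not have the form (1). Process noise and nonlinear dynamics are allowed.

**Assumption 4.** For each unit, $\mathrm{col}(u,\tilde y,x)$ is a zero-mean wide-sense stationary process with spectral density $\Phi_\theta$. Its input block $\Phi^u$ is the same for all units. Its state block satisfies $\operatorname{tr}\Phi_\theta^x(\omega)\le\varphi(\omega)$, where $\frac1{2\pi}\int_{-\pi}^{\pi}\varphi=\delta^2\in(0,\infty)$.

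Let $\zeta(t)$ be the window of $\mathrm{col}(u,\tilde y)$ on $[t-L,t]$. For a given unit, define
$$
\Gamma_\theta=\mathbb E\,\zeta(t)\zeta(t)^\top,\qquad \Psi_\theta=\mathbb E\,x(t)\zeta(t)^\top,\qquad \mathcal E_\theta(K)=\mathbb E|x(t)-K\zeta(t)|^2 .
$$
The benchmark is the averaged error in the sense of [7], minimized with full knowledge of $\mu$:
$$
\mathcal E_L^*=\inf_K\int\mathcal E_\theta(K)\,d\mu(\theta).
$$

Units $1,\dots,k$ are the prototypes, and unit $0$ is the new unit. The $k+1$ pairs consisting of a unit and its record are independent and identically distributed. The state part of record $0$ is never observed. Given the unit, its online signals are independent of the records.

Let $Z_i$ be the input/output Hankel matrix of record $i$, of depth $L+1$. Let $\Xi_i$ contain the measured states at the ends of its windows. Scale both by $(N-L)^{-1/2}$, and set $\hat\Gamma_i=Z_iZ_i^\top$ and $\hat\Psi_i=\Xi_iZ_i^\top$.

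Denote by $\alpha(\zeta)$ the minimum-norm least-squares solution of $\sum_{i=0}^kZ_i\alpha_i=\zeta$. The estimator solves this problem twice, each time discarding the contribution of unit $0$:
$$
\zeta'=\sum_{i=1}^kZ_i\alpha_i(\zeta(t)),\qquad \hat x(t)=\sum_{i=1}^k\Xi_i\alpha_i(\zeta').
$$
Equivalently, $\hat x(t)=\hat K\zeta(t)$ with
$$
\hat K=\Big(\sum_{i=1}^k\hat\Psi_i\Big)\hat\Gamma_+^\dagger\Big(\sum_{i=1}^k\hat\Gamma_i\Big)\hat\Gamma_+^\dagger,\qquad \hat\Gamma_+=\sum_{i=0}^k\hat\Gamma_i. \tag{4}
$$
This is a block version of the Forster–Warmuth predictor [12], with a whole record in place of one sample.

**Definition 3.** Record $i$ is *$\beta$-accurate* if
$$
(1-\beta)\Gamma_{\theta_i}\preceq\hat\Gamma_i\preceq(1+\beta)\Gamma_{\theta_i}
$$
and $\hat\Psi_i-\Psi_{\theta_i}=\Delta_i\Gamma_{\theta_i}^{1/2}$ for some $\Delta_i$ with $|\Delta_i|_F\le\beta\delta$.

**Theorem 3** (Horizon-independent excess error). *Let Assumption 4 hold, let $0\le\beta\le1/10$, and let $\mathcal A$ be the event that all $k+1$ records are $\beta$-accurate. For every $L\ge0$,*
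$$
\mathbb E\big[\mathcal E_{\theta_0}(\hat K)\,\mathbf 1_{\mathcal A}\big]\le\mathcal E_L^*+\frac{2(p+1)}{k+1}\,\delta^2+42\beta\delta^2 . \tag{5}
$$
*In particular, if (4) is evaluated with exact moments, its expected excess error is at most $2(p+1)\delta^2/(k+1)$.*

The proof is in Appendix C. As in [12], the excess error is bounded by a sum of leverage terms. The key step is to bound this sum one frequency at a time. At each frequency, the outputs contribute at most $p$, and all inputs together contribute at most one.

**Remark 3.** Suppose that the records are ergodic samples of the operating signals and that the offline state noise is uncorrelated with $\zeta$. Then $\Pr(\mathcal A)\to1$ as $N\to\infty$ for every $\beta>0$. We do not quantify the required $N$, which may grow with $L$, and (5) says nothing about the error outside $\mathcal A$.

**Remark 4.** If a nominal filter $K_{\rm nom}$ is fixed in advance, the theorem can be applied to $x-K_{\rm nom}\zeta$. The benchmark is unchanged, and $\delta$ then bounds only the error of the nominal filter. If $x$ lies in a known closed convex set, projecting the estimate onto that set preserves the bound.

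## V. LOWER BOUNDS

**Theorem 4.** *Let $m,p,k,L\ge1$ and $\delta>0$. The following statements hold already for first-order controllable linear units with noise-free outputs.*

*(a) Consider any deterministic rule that selects $p$ prototypes, possibly adaptively, and builds an estimator from their exact models. There is a fleet satisfying the hypotheses of Theorem 1(c) for which this estimator fails to converge on some unit.*

*(b) Consider any estimator that uses the models and records of $k$ random prototypes and all input/output signals of the new unit. For some $\mu$ satisfying Assumption 4, its expected squared error is at least*
$$
\mathcal E_L^*+\frac{(p+1)\,\delta^2}{(\sqrt k+\sqrt{p+1})^2}.
$$

*(c) If a filter $\hat x=K\zeta$ is computed from the $k$ prototypes alone, then the supremum of its expected excess error over all $\mu$ satisfying Assumption 4 is at least $\delta^2$.*

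The proof is in Appendix D. By (b), the exact-moment bound of Theorem 3 is optimal up to a factor that tends to two as $k/p\to\infty$. Part (c) adapts a known obstruction for linear predictors [17], [13]. It explains why (4) contains the uninstrumented record $Z_0$: without it, no linear filter has a better worst-case guarantee than $\hat x=0$.

## VI. APPLICATION TO FOUR-TANK SYSTEM

We illustrate Theorem 1 analytically on the linearized plant used in [1], with $y=(x_1,x_2)$:
$$
\begin{aligned}
x_1^+&=0.921x_1+0.041x_3+(0.017+\vartheta)u_1+0.001u_2,\\
x_2^+&=0.918x_2+0.033x_4+0.001u_1+0.023u_2+\phi^\top\mathrm{col}(x,u),\\
x_3^+&=0.924x_3+0.061u_2,\\
x_4^+&=0.937x_4+(0.072-a\vartheta)u_1 .
\end{aligned}
$$
The parameter $\vartheta$ describes the tolerance of a valve, and $a$ is a fixed constant. The vector $\phi\in\mathbb R^6$ perturbs every coefficient of the second equation. Let $\theta=(\vartheta,\phi)$ range over a small open box around zero, on which the units are controllable.

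The variable $s=x_4+ax_1$ satisfies
$$
s^+=0.937s-0.016a\,y_1+0.041a\,x_3+(0.072+0.017a)u_1+0.001a\,u_2
$$
on every unit. Together with the equation for $x_3$, this gives a common observer. Hence, almost every triple of prototypes covers the fleet.

Here even two prototypes suffice. Changing $\vartheta$ and the coefficient of $u_2$ in the second equation changes $G_\theta$ by a nonsingular triangular matrix. Thus $[W_\theta\ \ W_{\theta'}]$ has full rank four for one pair, and by analyticity for almost every pair. In comparison, determining this seven-dimensional affine family from identified models takes eight prototypes. Scheme (2) uses neither $a$ nor the location of the uncertain coefficients.

## VII. CONCLUSION

For controllable linear fleets with a common observer, $p+1$ instrumented prototypes suffice for robust data-driven MHE, and fewer can fail. For stationary random fleets satisfying Assumption 4 with exact moments, the optimal worst-case excess error has order $\delta^2\min\{1,(p+1)/k\}$ for every horizon $L\ge1$. Neither answer depends on the order of the units or on the number of uncertain parameters. The sharp constant in the second result, and the best division of a measurement budget between the number and the length of the records, are not determined here.

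## APPENDIX

### A. Proof of Theorem 1

We first recall two standard facts about linear behaviors, with proofs. Images of rational matrices are taken over the field $\mathbb R(z)$. A row vector $r=[r_0\ \cdots\ r_L]$ is identified with $r(z)=\sum_jr_jz^j$.

**Lemma 2.** *Under Assumption 1, $r$ annihilates $\mathcal B_\theta(L)$ if and only if $r(z)M_\theta(z)=0$. Consequently, $S$ covers $\theta$ if and only if $\operatorname{im}M_\theta\subset\sum_{\theta'\in S}\operatorname{im}M_{\theta'}$. The same holds for the input/output windows, with $W$ in place of $M$.*

*Proof.* Consider the trajectories that are at rest at all sufficiently negative times. Their formal series $w(z)=\sum_tw(t)z^{-t}$ satisfy $w=M_\theta u$, with $u$ arbitrary. By controllability, their windows fill $\mathcal B_\theta(L)$. The coefficient of $z^{-t}$ in $r(z)w(z)$ is $r\,w_{[t,t+L]}$, which proves the first claim.

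It follows that $S$ covers $\theta$ exactly when every polynomial row that annihilates all $M_{\theta'}$, $\theta'\in S$, also annihilates $M_\theta$. Clearing denominators extends this to rational rows, which gives the second claim. The input/output case is identical. ∎

**Lemma 3.** *Let $h\ge\nu$. If the first $\nu$ samples of a window in $\mathcal B_S(h)$ vanish, then prefixing $j$ zero samples gives a window in $\mathcal B_S(h+j)$, for every $j$. The same holds for $\mathcal B_S^{\rm io}$.*

*Proof.* These windows are the output windows of one linear system, whose state and input stack those of the prototypes. Its state dimension is at most $\nu$. Let $\mathcal N_j$ be the space of states that can be reached, from some initial state, by $j$ steps with zero output. Then $\mathcal N_{j+1}\subset\mathcal N_j$, and $\mathcal N_{j+1}$ is determined by $\mathcal N_j$. Hence $\mathcal N_{\nu+j}=\mathcal N_\nu$ for all $j$. The state of the given trajectory at time $\nu$ lies in $\mathcal N_\nu$, so it can also be reached by $\nu+j$ steps with zero output. ∎

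Put $\mathcal W_S=\sum_{\theta\in S}\operatorname{im}W_\theta\subset\mathbb R(z)^{m+p}$. Assumption 2 gives $M_\theta=\mathrm{col}(I,F)W_\theta$, and $\mathrm{col}(I,F)$ is injective. By Lemma 2,
$$
S\text{ covers }\theta\iff\operatorname{im}W_\theta\subset\mathcal W_S\iff\mathcal B^{\rm io}_\theta(h)\subset\mathcal B^{\rm io}_S(h)\ \text{ for all }h. \tag{6}
$$

*(a)* The first unit gives $\dim\mathcal W_S=m$. Each uncovered unit raises this dimension by at least one, and it cannot exceed $m+p$. A sequence of maximal length covers the fleet.

*(b)* Necessity is clear. Conversely, assume the inclusion for $\nu$. It then holds for all $h\le\nu$ by restriction. Suppose it holds for some $h\ge\nu$, and let $a\in\mathcal B_\theta^{\rm io}(h+1)$.

The first $h+1$ samples of $a$ can be continued to a window $b\in\mathcal B_S^{\rm io}(h+1)$. The difference $a-b$ vanishes except at its last sample, and its last $\nu+1$ samples belong to $\mathcal B_S^{\rm io}(\nu)$. By Lemma 3, $a-b\in\mathcal B_S^{\rm io}(h+1)$, so $a\in\mathcal B_S^{\rm io}(h+1)$. Induction and (6) finish the proof.

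*(c)* By (6), a tuple covers the fleet exactly when $[W_{\theta_1}\ \cdots\ W_{\theta_{p+1}}]$ has rank $\dim\mathcal W_\Theta$. By (a), some minor of this size is nonzero for some tuple. Multiplied by $\prod_i\det(zI-A_{\theta_i})^m$, this minor is a polynomial in $z$ whose coefficients are analytic on the connected set $\Theta^{p+1}$. One coefficient is not identically zero, so its zero set has measure zero.

*(d)* By (a), at most $p+1$ of the $k+1$ drawn units suffice to cover all of them. Hence at most $p+1$ of them fail to be covered by the other $k$. By symmetry, each index has the same probability of failing. ∎

### B. Proof of Theorem 2

**Part I: Detectability of the pooled behavior.** We claim that there are $c_0>0$ and $\eta\in(0,1)$ such that every window in $\mathcal B_S(h)$ with $h\ge\nu$ and $u=0$ satisfies
$$
|x(h)|\le c_0\eta^h\sum_{j<\nu}|x(j)|+c_0\sum_{j\le h}\eta^{h-j}|y(j)|. \tag{7}
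$$

Write $F=Q/\chi$, where $\chi$ is a monic scalar polynomial of degree $d\ge\nu$ with roots in the open unit disc, and $\deg Q\le d$. By Lemma 2, the windows of $\mathcal B_S$ obey the stable recursion
$$
\sum_{j=0}^d\chi_jx(s+j)=\sum_{j=0}^dQ_j\,\mathrm{col}(u,y)(s+j). \tag{8}
$$
Choose $\eta<1$ larger than the moduli of the roots of $\chi$. For $h\ge d$, recursion (8) gives (7) with the first sum taken over $j<d$.

Now let $\nu\le j<d$, and consider a window in $\mathcal B_S(j)$ with $u=0$, $y=0$, and $x_{[0,\nu-1]}=0$. By Lemma 3, it can be prefixed with $d$ zeros, and then (8) forces $x(j)=0$. Thus, on the windows with $u=0$, the value $x(j)$ is a linear function of $x_{[0,\nu-1]}$ and $y_{[0,j]}$. Inserting these finitely many functions and enlarging $c_0$ proves (7) for all $h\ge\nu$.

Set $\rho_0=\eta^2$ and $\kappa=\sqrt\rho>\eta$.

**Part II: A bound over one window.** Fix $t\ge\nu$, and define
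$$
s=t-h,\qquad e(t)=|x(t)-\hat x(t)|,\qquad \pi=\max_{j<\nu}e(s+j),\qquad V=\sum_{\tau=0}^h\kappa^\tau|v(t-\tau)|.
$$
Abbreviate $\mathcal H=\mathcal H_{h+1}$. Each block row of $\mathcal H(\varepsilon_x^d)$ and $\mathcal H(\varepsilon_y^d)$ has norm at most $\epsilon=\sqrt{kN}\,\bar\varepsilon$. Below, $C$ denotes constants that depend only on $c_0,\eta,\nu$ and the weights in (2a), including $\rho$.

Since $S$ covers the unit, Lemma 1 shows that $\alpha^\circ=\mathcal H(w^d)^\dagger w_{[s,t]}$ satisfies $\mathcal H(w^d)\alpha^\circ=w_{[s,t]}$. Therefore $\alpha^\circ$ is feasible together with
$$
\bar x=x_{[s,t]},\qquad \sigma^x=\mathcal H(\varepsilon_x^d)\alpha^\circ,\qquad \sigma^y=v_{[s,t]}-\mathcal H(\varepsilon_y^d)\alpha^\circ .
$$
The optimal value thus satisfies
$$
\sqrt{J^*}\le C\big(\kappa^h\pi+V+\sqrt{h+1}\,\epsilon|\alpha^\circ|\big). \tag{9}
$$

A minimizer exists. For $\bar\varepsilon>0$, the feasible sublevel sets are compact. For $\bar\varepsilon=0$, they are compact once $\alpha$ is restricted to the row space of $\mathcal H(w^d)$, by (7) applied to the truncations of $\mathcal H(w^d)(\alpha-\alpha^\circ)$.

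Take a minimizer and put $\Delta w=\mathcal H(w^d)\alpha-w_{[s,t]}\in\mathcal B_S(h)$. By (2b), $\Delta u=0$ and
$$
\Delta y=v_{[s,t]}-\sigma^y-\mathcal H(\varepsilon_y^d)\alpha,\qquad \Delta x=\bar x-x_{[s,t]}+\sigma^x-\mathcal H(\varepsilon_x^d)\alpha .
$$
Each term of (2a) is at most $J^*$, and in particular $\epsilon|\alpha|\le C\sqrt{J^*}$. Hence
$$
\begin{aligned}
|\Delta y(j)|&\le|v(s+j)|+C\kappa^{j-h}\sqrt{J^*} &&(j\le h),\\
|\Delta x(j)|&\le\pi+C\kappa^{-h}\sqrt{J^*} &&(j<\nu),\\
e(t)&\le|\Delta x(h)|+C\sqrt{J^*}.
\end{aligned}
$$
Apply (7) to $\Delta w$, sum the geometric series in $\eta/\kappa<1$, and insert (9). This gives
$$
e(t)\le c_*\kappa^h\pi+c_*V+c'\bar w\bar\varepsilon . \tag{10}
$$
Here $c_*$ is independent of $L$ and of the records, while $c'$ also depends on $L$ and the noise-free records. Neither depends on the online unit.

**Part III: Recursion.** Fix $\lambda\in(\kappa,1)$. Choose $L_{\min}\ge\nu$ such that $c_*(\kappa/\lambda)^{L_{\min}}\le1/2$. Let $b(t)$ be the bracket in (3), and let $c=\max\{\lambda^{-\nu},2c_*,2c'\}$.

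The bound $e(t)\le c\,b(t)$ is immediate for $t<\nu$. For $\nu\le t\le L$, it follows from (10) with $h=t$. For $t>L$, note that $b(t')\le\lambda^{t'-t}b(t)$ whenever $t'\le t$. The induction hypothesis therefore gives $\pi\le c\lambda^{-L}b(t)$, and (10) yields $e(t)\le\frac c2b(t)+\frac c2b(t)$. ∎

### C. Proof of Theorem 3

An index $i$ stands for $\theta_i$, and the index $+$ denotes summation over $i=0,\dots,k$.

**Part I: Leaving out one unit.** Define
$$
\hat f_i(K)=\operatorname{tr}(K\hat\Gamma_iK^\top)-2\operatorname{tr}(K\hat\Psi_i^\top),\qquad K_i=(\hat\Psi_+-\hat\Psi_i)\hat\Gamma_+^\dagger(\hat\Gamma_+-\hat\Gamma_i)\hat\Gamma_+^\dagger .
$$
Then $K_0=\hat K$, and $\bar K=\hat\Psi_+\hat\Gamma_+^\dagger$ minimizes $\sum_i\hat f_i$.

The image of $\hat\Gamma_+$ contains the images of all $\hat\Gamma_i$ and $\hat\Psi_i^\top$. Restrict to this image and choose coordinates in which $\hat\Gamma_+=I$. With $B=\hat\Psi_+-\hat\Psi_i$, we have $K_i=B(I-\hat\Gamma_i)$ and $\bar K=B+\hat\Psi_i$. On expanding, the mixed terms cancel, and
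$$
\hat f_i(K_i)-\hat f_i(\bar K)=2|\hat\Psi_i|_F^2-\operatorname{tr}(\hat\Psi_i\hat\Gamma_i\hat\Psi_i^\top)-\operatorname{tr}\big(B\hat\Gamma_i^2(2I-\hat\Gamma_i)B^\top\big).
$$
Both traces are nonnegative, because $0\preceq\hat\Gamma_i\preceq I$. Returning to the original coordinates, we obtain for every $K$
$$
\sum_i\hat f_i(K_i)\le\sum_i\hat f_i(K)+2\sum_i\operatorname{tr}(\hat\Psi_i\hat\Gamma_+^\dagger\hat\Psi_i^\top). \tag{11}
$$

**Part II: The leverage bound.** We show that
$$
\sum_i\operatorname{tr}(\Psi_i\Gamma_+^\dagger\Psi_i^\top)\le\min\{p+1,k+1\}\,\delta^2 . \tag{12}
$$

Partition $\Phi_i(\omega)^{1/2}$ into block rows $T_i^u,T_i^y,T_i^x$, and set
$$
T=\begin{bmatrix}T_0^u&\cdots&T_k^u\\T_0^y&\cdots&T_k^y\end{bmatrix},\qquad \bar T_i=[\,0\ \cdots\ T_i^x\ \cdots\ 0\,].
$$
Let $\Pi(\omega)$ be the orthogonal projector onto the row space of $T$, with diagonal blocks $\Pi_{ii}$. For a filter $K$ with frequency response $K(\omega)$,
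$$
2\operatorname{tr}(K\Psi_i^\top)-\operatorname{tr}(K\Gamma_+K^\top)=\frac1{2\pi}\int\Big(2\operatorname{Re}\operatorname{tr}\big(K(\omega)T\bar T_i^*\big)-|K(\omega)T|_F^2\Big)d\omega .
$$
Since $T=T\Pi$, completing the square bounds the integrand by $|\bar T_i\Pi|_F^2\le\varphi\,|\Pi_{ii}|$. The choice $K=\Psi_i\Gamma_+^\dagger$ gives
$$
\operatorname{tr}(\Psi_i\Gamma_+^\dagger\Psi_i^\top)\le\frac1{2\pi}\int\varphi\,|\Pi_{ii}|\,d\omega .
$$

Now write $\Pi=\Pi^u+\Pi'$, where $\Pi^u$ projects onto the row space of $[T_0^u\ \cdots\ T_k^u]$. Then $\Pi'$ is an orthogonal projector of rank at most $p$, so $\sum_i|\Pi'_{ii}|\le\operatorname{tr}\Pi'\le p$. Since $T_i^uT_i^{u*}=\Phi^u$ for all $i$,
$$
\Pi^u_{ii}=\frac1{k+1}T_i^{u*}(\Phi^u)^\dagger T_i^u\preceq\frac1{k+1}I .
$$
Thus $\sum_i|\Pi_{ii}|\le p+1$. Together with $|\Pi_{ii}|\le1$, this proves (12).

**Part III: Finite records.** Let $r=\min\{1,(p+1)/(k+1)\}$, and work on the event $\mathcal A$. The matrices $\hat\Gamma_+$ and $\Gamma_+$ have the same image, and $\hat\Gamma_+^\dagger\preceq\Gamma_+^\dagger/(1-\beta)$. Moreover, $\Gamma_i\preceq\Gamma_+$ gives $|(\hat\Psi_i-\Psi_i)(\Gamma_+^\dagger)^{1/2}|_F\le\beta\delta$. By (12) and the triangle inequality,
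$$
\frac1{k+1}\sum_i\operatorname{tr}(\hat\Psi_i\hat\Gamma_+^\dagger\hat\Psi_i^\top)\le\frac{(\sqrt r+\beta)^2}{1-\beta}\,\delta^2\le(r+3.5\beta)\delta^2 . \tag{13}
$$

For any $K$, the number $a=|K\Gamma_i^{1/2}|_F$ is at most $\sqrt{\mathcal E_i(K)}+\delta$. Definition 3 therefore gives
$$
\big|\hat f_i(K)-\mathcal E_i(K)+\mathcal E_i(0)\big|\le\beta(a^2+2\delta a)\le\beta\big(3\mathcal E_i(K)+5\delta^2\big).
$$
Combining this with (11) and (13), we get for every fixed $K$
$$
\frac{1-3\beta}{k+1}\sum_i\mathcal E_i(K_i)\le\frac{1+3\beta}{k+1}\sum_i\mathcal E_i(K)+(2r+17\beta)\delta^2 .
$$

The event $\mathcal A$ is invariant under permutations of the units. Hence all terms $\mathcal E_i(K_i)\mathbf 1_{\mathcal A}$ have the same expectation $\bar{\mathcal E}$, which is the left-hand side of (5). Take expectations and then the infimum over $K$. Using $\mathcal E_L^*\le\delta^2$, we obtain
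$$
(1-3\beta)\bar{\mathcal E}\le\mathcal E_L^*+(2r+20\beta)\delta^2\le5\delta^2 .
$$
It follows that $3\beta\bar{\mathcal E}\le22\beta\delta^2$, which proves (5). For exact moments, the same argument applies with $\beta=0$. ∎

### D. Proof of Theorem 4

For $b\ne0$ and $c\in\mathbb R^p$, let $\Sigma(b,c)$ be the unit $x^+=bu_1$, $y=(c/b)x$. After the initial time, it satisfies
$$
x(t)=b\,u_1(t-1),\qquad y(t)=c\,u_1(t-1).
$$
Let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$, and let $e_0=0$.

*(a)* For an affine function $g$ with $|g|<1/2$ on $\Theta=(-1,1)^p$, consider the fleet of units $\Sigma(1+g(\theta),\theta)$. It is analytic and has the common observer
$$
x(t)=(1+g(0))u_1(t-1)+\nabla g^\top y(t).
$$
Run the rule on the fleet with $g=0$. Some admissible $g\ne0$ vanishes at the $p$ selected points. On the corresponding fleet, the rule selects the same prototypes and returns the same estimator.

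Choose $\theta$ with $g(\theta)\ne0$, start at rest, and apply $u_1\equiv1$. The two units with parameter $\theta$ have identical inputs and outputs, but their states differ by $g(\theta)$ for all $t\ge1$. The estimator cannot converge on both.

*(b)* Let $u$ be white with unit covariance and independent of the unit. Draw the unit $\Sigma(s\delta,e_j)$, where the type $j$ is uniform on $\{0,\dots,p\}$ and, given $j$, the sign $s=\pm1$ has mean $\gamma_j$. Assumption 4 holds with $\varphi\equiv\delta^2$.

The input/output signals do not depend on $s$. The conditional mean of $x(t)$ given all available data is therefore
$$
\delta\gamma_ju_1(t-1)=\delta\Big(\gamma_0u_1(t-1)+\sum_{l=1}^p(\gamma_l-\gamma_0)y_l(t)\Big).
$$
This is a linear filter, so it attains $\mathcal E_L^*$. The excess error of any estimator thus equals $\mathbb E|\hat x(t)-\delta\gamma_ju_1(t-1)|^2$.

We now use the classical Bayesian bound for a Bernoulli mean. Give the numbers $(1+\gamma_j)/2$ independent $\mathrm{Beta}(q/2,q/2)$ priors, with $q=\sqrt{k/(p+1)}$. If $k_j$ prototypes have type $j$, then the expected posterior variance of $\gamma_j$ is $q/((q+1)(q+k_j))$. Since $\mathbb Ek_j=q^2$, Jensen's inequality shows that the excess error, averaged over the prior, is at least
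$$
\frac{q\,\delta^2}{(q+1)(q+q^2)}=\frac{(p+1)\delta^2}{(\sqrt k+\sqrt{p+1})^2}.
$$
Some choice of $\gamma_0,\dots,\gamma_p$ gives at least this value.

*(c)* Keep the white input. For $\sigma>0$, let $\mu_1$ be uniform on the two units $\Sigma(\delta,\sigma e_1)$ and $\Sigma(-\delta,-\sigma e_1)$. Let $\mu_2$ be the equal mixture of $\mu_1$ and the unit $\Sigma(\delta,e_1)$. Suppose that, for some $\gamma\in(0,1)$, the expected excess error is at most $\gamma^2\delta^2$ for all these distributions.

Let $a_u$ be the impulse response of $K$ from $u_1$. Let $a_y$ be its impulse response from $y_1$, delayed by one step, and let $\iota$ be the unit impulse at lag one. Write $\|\cdot\|$ for the root mean square of the Euclidean norm when the prototypes are drawn from $\mu_1$.

Under $\mu_1$, we have $\mathcal E_L^*=0$. Averaging over the sign of the new unit gives
$$
\|a_u\|^2+\|\delta\iota-\sigma a_y\|^2\le\gamma^2\delta^2 .
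$$
Hence $\|a_u\|\le\delta$ and $\|a_y\|\ge(1-\gamma)\delta/\sigma$.

Under $\mu_2$, with probability $2^{-k-1}$, all prototypes come from $\mu_1$ and the new unit is $\Sigma(\delta,e_1)$. For small $\sigma$, the expected error is therefore at least
$$
2^{-k-1}\|\delta\iota-a_u-a_y\|^2\ge2^{-k-1}\delta^2\Big(\frac{1-\gamma}{\sigma}-2\Big)^2 .
$$
This tends to infinity as $\sigma\to0$, whereas $\mathcal E_L^*\le\delta^2$, a contradiction. ∎
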